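\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{thmfull}{Theorem 1 (Complete version)}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathcal E}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\sco}{\mathrm{score}}
\newcommand{\rk}{\mathrm{rank}}

\title{Rectangular Matrix Multiplication in Constant Rounds\\
of the Congested Clique, up to Width $n^{3/4-\epsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Gall (2016) showed that a congested clique of $n$ nodes can compute $k$ products of an $n\times m$ matrix by an $m\times n$ matrix in $O(k)$ rounds when $k\le n$ and $m\le\sqrt{kn}$. He also showed that $\Omega(k)$ rounds are necessary over fields of order $n^{\Theta(1)}$. We prove that this lower bound is tight in a much larger range: for every fixed $\epsilon>0$, it is attained deterministically whenever $k\le n$ and $m\le k^{1/4+\epsilon}n^{3/4-\epsilon}$. In particular, one product with $m\le n^{3/4-\epsilon}$ takes $O(1)$ rounds. The result rests on a new construction of bilinear algorithms. For every fixed $\gamma<1/2$ and over every field, the product of an $N\times N^\gamma$ matrix by an $N^\gamma\times N$ matrix has rank $O(N^2)$, with no $N^{o(1)}$ factor. This was previously known for $\gamma<0.172\ldots$. The hidden constants depend on $\epsilon$ and $\gamma$, and are very large.
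\end{abstract}

\section{Introduction}
\paragraph{Background.}
A congested clique consists of $n$ nodes, and in each round every node may send $O(\log n)$ bits to every other node. Censor-Hillel et al.~\cite{CKK} brought fast matrix multiplication to this model. Le Gall \cite{LG} extended their work to the problem $\MM(n,m,k,\F)$ of computing $k$ independent products of an $n\times m$ matrix by an $m\times n$ matrix over a finite field $\F$. We call $m$ the \emph{width} of these products.

For $k\le n$, Le Gall determined the round complexity up to a constant factor in two ranges. It is $\Theta(k)$ for $m\le\sqrt{kn}$ and $\Theta(km/n)$ for $m\ge n^2/k$. The schoolbook algorithm suffices in both. Between them his upper and lower bounds do not meet, although they are within a factor $n^{o(1)}$ as long as $m\le k(n/k)^{(1+\alpha)/2}$. Here $\alpha$ is the supremum of the $\gamma$ for which the $N\times N^\gamma\times N$ product has rank $N^{2+o(1)}$. For one product, the constant-round range recorded in recent work \cite{GSV} is still $m\le\sqrt n$.

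Much more is now known about $\alpha$. Building on OpenAI's bound $9/4$ for the square exponent \cite{OAa}, Uzna\'nski \cite{Uzn} proved $\alpha\ge1/2$ in characteristic zero, and Amanov, van den Berg and Zuiddam \cite{ABZ} proved it over every field. This gives $n^{o(1)}$ rounds for one product of width up to $n^{3/4}$.

A constant number of rounds requires, in this approach, rank $O(N^2)$. Here progress has been slower. Brockett and Dobkin \cite{BD} obtained quadratic rank for subpolynomial widths, and Coppersmith \cite{Cop} obtained rank $O(N^2\log^2N)$ for width $N^{0.172\ldots}$. In December 2026, Lee \cite{Lee} removed the logarithms for all smaller exponents. Inserting Lee's algorithm into Le Gall's protocol gives $O(1)$ rounds for $m\le n^{0.586}$, which is the best consequence of earlier work that we know.

\paragraph{Our results.}
We show that Le Gall's lower bound is attained at every width exponent below $3/4$.

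\begin{theorem}[Simplified version]\label{th:main}
Fix $\epsilon>0$, and let $\F$ have order $n^{\Theta(1)}$. If $k\le n$ and $1\le m\le k(n/k)^{3/4-\epsilon}$, then the deterministic and the randomized round complexities of $\MM(n,m,k,\F)$ are $\Theta(k)$.
\end{theorem}

The complete version, in Section~\ref{sec:cc}, also gives the tight bound for small fields. Nearly all the work goes into the following statement, which raises Lee's exponent from $0.172\ldots$ to $1/2$.

\begin{theorem}\label{th:rank}
For every $\gamma\in(0,1/2)$ there is a constant $C$ such that, over every field and for every $N$, the product of an $N\times\ceil{N^\gamma}$ matrix by a $\ceil{N^\gamma}\times N$ matrix has rank at most $CN^2$.
\end{theorem}

The rank is at least $N^2$, the number of outputs. Theorem~\ref{th:rank} counts only bilinear multiplications. This is enough for us, because local computation is free in the congested clique.

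Two recent preprints \cite{OAb,VW} give the upper bound $\alpha\le1/2$; we rely on the account of them in \cite{Lee}. Granting that bound, the exponent $1/2$ in Theorem~\ref{th:rank} is optimal. Over a fixed field, $3/4$ is then also the limit for protocols that distribute a bilinear algorithm over square blocks (see Section~\ref{sub:proof}). None of our theorems uses that bound. We do not prove that arbitrary protocols fail beyond $3/4$, and we leave the endpoint $\gamma=1/2$ open.

The proof of Theorem~\ref{th:rank} has two parts.

In Section~\ref{sec:border} we construct approximate (border rank) algorithms with $1+o(1)$ multiplications per output. The tools come from the proofs of the new exponent bounds \cite{OAa,Uzn,ABZ}: degenerations between polynomial products, and the untwisting lemma as presented by Li \cite{Li}. A proof about exponents may discard all but an $N^{-o(1)}$ fraction of the outputs. We arrange these tools into a process that keeps almost all of them.

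In Section~\ref{sec:exact} we turn one such algorithm, of fixed size, into exact algorithms of every size. The usual method, tensor powers followed by interpolation, compounds the initial loss and adds a logarithmic factor. We instead make the wasted multiplications produce useful outputs, at a small cost in width, and we confine all error terms to the tail of a distribution. Working where a tail is comparable to its first term is an idea that Lee \cite{Lee} used for Sch\"onhage's identity \cite{Sch}. Our argument needs no information about the coefficients of the starting algorithm.

\paragraph{Applications of our results.}
Table~\ref{tab} lists some consequences. Each earlier bound in it is obtained by using the schoolbook algorithm or Lee's algorithm in place of Theorem~\ref{th:rank}.

\begin{table}[ht]
\centering
\caption{Largest width $m$, or size of the vertex set $S$, for which the stated round complexity is obtained.}\label{tab}
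\vspace{2mm}
\small
\begin{tabular}{|l|l|l|l|l|}\hline
Problem&Rounds&This paper&With \cite{Lee}&Schoolbook\\\hline
One product&$O(1)$&$n^{3/4-\epsilon}$&$n^{0.586}$&$\sqrt n$\\
$k\le n$ products&$O(k)$&$k(n/k)^{3/4-\epsilon}$&$k(n/k)^{0.586}$&$\sqrt{kn}$\\
Distance product, weights up to $M\le n$&$O(M)$&$M(n/M)^{3/4-\epsilon}$&$M(n/M)^{0.586}$&$\sqrt{Mn}$\\
Counting the triangles at each vertex of $S$&$O(1)$&$n^{3/4-\epsilon}$&$n^{0.586}$&$\sqrt n$\\
Unweighted distances up to $h$ from $S$&$O(h)$&$n^{3/4-\epsilon}$&$n^{0.586}$&$\sqrt n$\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\paragraph{Notations and the model.}
We write $[p]=\{1,\dots,p\}$. In statements about protocols, $\F$ is a finite field of order $n^{O(1)}$. In $\MM(n,m,k,\F)$, node $i$ is given row $i$ of $A_1,\dots,A_k\in\F^{n\times m}$ and column $i$ of $B_1,\dots,B_k\in\F^{m\times n}$. It must output row $i$ and column $i$ of $A_1B_1,\dots,A_kB_k$.

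We use the routing scheme of Dolev, Lenzen and Peled in the following form.

\begin{lemma}[\cite{DLP}]\label{lem:route}
Suppose that every node is the source and the destination of at most $Ln$ elements of $\F$, for an integer $L$, and that all sources and destinations are known in advance. Then the elements can be delivered in $O(\ceil{L\log|\F|/\log n})$ rounds.
\end{lemma}
\begin{proof}
By K\H{o}nig's theorem, the bipartite multigraph of requests is a union of $Ln$ matchings. Let each node relay $L$ of them. In each of the two hops, every link carries at most $L$ elements.
\end{proof}

\paragraph{Tensors.}
A tensor is a trilinear form in three sets of variables $X,Y,Z$, which we call its \emph{sides}. The $Z$-variables stand for the outputs, and their number is the \emph{mass} $|T|$ of the tensor $T$. We write
\[
\mm{r}=\sum_{i\in[r]}x_iy_iz_i,\qquad
\mm{e,h,l}=\sum_{i\in[e]}\sum_{j\in[h]}\sum_{k\in[l]}x_{ij}y_{jk}z_{ik}.
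\]
We say that $T$ \emph{restricts} to $T'$ if $T'$ is obtained from $T$ by a linear substitution on each side. The rank of $T$ is the least $r$ such that $\mm r$ restricts to $T$. The tensor $\mm r\otimes T$ is the direct sum of $r$ copies of $T$. Formats $\mm{e,h,l}$ multiply coordinatewise under $\otimes$, and their rank is symmetric in $e,h,l$. See \cite{BCS} for these facts.

We say that $T$ \emph{degenerates} to $T'$ with degree at most $D$ if a linear substitution on each side turns $T$ into $T'+O(\lambda)$, where the coefficients of the substitution are Laurent polynomials in $\lambda$ with exponents in $[-D,D]$. Degenerations can be combined by direct sums and by tensor products, and the degrees then at most add. They can also be composed. If the degrees are $D$ and $D'$, replacing $\lambda$ by $\lambda^{3D'+1}$ in the first one gives a composition of degree at most $(3D'+1)D+D'$.

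A sum $T_0+\dots+T_{q-1}$ \emph{shares the side} $S$ if its summands have a common set of variables on side $S$ and pairwise disjoint sets of variables on the other two sides. Put
\[
I_X(p)=\mm{1,1,p},\qquad I_Y(p)=\mm{p,1,1},\qquad I_Z(p)=\mm{1,p,1}.
\]
Then $T\otimes I_S(p)$ is a sum of $p$ identical copies of $T$ sharing $S$. Also, $\mm{e,h,l}=I_Y(e)\otimes I_Z(h)\otimes I_X(l)$.

\paragraph{Independent transversals.}
We need one result from graph theory.

\begin{lemma}[Haxell \cite{Hax}]\label{lem:hax}
Let a graph have maximum degree at most $\Delta$, where $\Delta\ge1$. If its vertices are partitioned into parts of size at least $2\Delta$, then some independent set contains one vertex from every part.
\end{lemma}

\section{Rectangular Products in the Congested Clique Model}\label{sec:cc}
This section derives our results on round complexity from Theorem~\ref{th:rank}.

\begin{thmfull}
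Fix $\epsilon>0$. Let $\F$ be a finite field of order $n^{O(1)}$, let $k\le n$, and let $1\le m\le k(n/k)^{3/4-\epsilon}$. Then the deterministic and the bounded-error randomized round complexities of $\MM(n,m,k,\F)$ are
\[
\Theta\left(\left\lceil \frac{k\log|\F|}{\log n}\right\rceil\right).
\]
The upper bound also holds for $k$ products of format $\mm{m,n,n}$ or $\mm{n,n,m}$. It holds for any fixed placement in which each node has $O(kn)$ input and output entries and each output goes to $O(1)$ nodes.
\end{thmfull}

The lower bound is Le Gall's \cite[Proposition~1]{LG}. We recall the argument in order to keep track of the size of the field.

\begin{proposition}[\cite{LG}]\label{prop:lb}
For $m\ge1$, the randomized round complexity of $\MM(n,m,k,\F)$ is $\Omega(\ceil{k\log|\F|/\log n})$.
\end{proposition}
\begin{proof}
Let each $A_i$ have a single nonzero entry $A_i[1,1]=1$. Let the entries $B_i[1,j]$ with $j\ge2$ be uniformly random, and let the other entries of $B_i$ be zero. Node 1 has a fixed input and must output all $k(n-1)$ random elements. It receives $O(n\log n)$ bits per round. Success with probability $2/3$ in $T$ rounds therefore requires $2^{O(Tn\log n)}\ge\frac23|\F|^{k(n-1)}$.
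\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sub:proof}
It remains to prove the upper bound, and we may assume $\epsilon<1/4$. We use the block protocol of \cite{CKK,LG}. Set
\[
\gamma=1/2-2\epsilon,\qquad s=\ceil{\sqrt{kn}},\qquad d=\ceil{\sqrt{n/k}}.
\]
Then $n\le sd$ and $m\le sd^\gamma$. After padding with zeros, each product has format $\mm{d,\ceil{d^\gamma},d}$, or a permutation of it, in blocks of size $s\times s$. Fix a bilinear algorithm of rank $r=O(d^2)$ for this format, as given by Theorem~\ref{th:rank}.

There are $ks^2\ge n$ pairs consisting of an instance and a position inside a block. Distribute these pairs evenly among the nodes. Distribute the $kr=O(n)$ block multiplications evenly as well. The protocol has four steps.
\begin{enumerate}
\item The owner of a pair collects the entries at that position in all input blocks of that instance. It evaluates the $2r$ linear forms of the algorithm on them.
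\item The owner of a block multiplication collects its two $s\times s$ factors and multiplies them.
\item The owner of a pair collects the entries at that position in the $r$ block products. It computes the entries at that position in all output blocks.
\item The output entries are sent to their destinations.
\end{enumerate}
A pair accounts for $O(d^2)$ elements sent or received, and a block multiplication for $3s^2$. In each step a node thus sends and receives
\[
O(kn+ks^2d^2/n+s^2)=O(kn)
\]
elements, in a pattern that does not depend on the input. Lemma~\ref{lem:route} completes the proof.\qed

\medskip
We can now explain the limit mentioned in the introduction. Take $k=1$ and a fixed field, and suppose that a protocol of this form runs in $O(1)$ rounds with some block size $s$. A block must reach a single node, so $s\le n^{1/2+o(1)}$. The total communication bounds the rank by $(n/s)^{2+o(1)}$. If $\alpha=1/2$, this forces $m/s\le(n/s)^{1/2+o(1)}$, and hence $m\le n^{3/4+o(1)}$.

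\subsection{Application to the distance product}
The distance product of $A$ and $B$ has entries $\min_j(A[i,j]+B[j,i'])$. For entries in $\{-M,\dots,M\}\cup\{\infty\}$, Le Gall computes it in $O(M\log m)$ rounds when $m\le\sqrt{Mn\log m}$ and $m,M\le n$.

\begin{corollary}
Fix $\epsilon>0$. If $1\le M\le n$ and $m\le M(n/M)^{3/4-\epsilon}$, then the distance product of an $n\times m$ matrix by an $m\times n$ matrix with such entries can be computed deterministically in $O(M)$ rounds.
\end{corollary}
\begin{proof}
Replace each finite entry $a$ by $t^{a+M}$, and each infinite entry by $0$. Every entry of the ordinary product is a polynomial in $t$ of degree at most $4M$, with coefficients in $\{0,\dots,m\}$. Its lowest term gives the required minimum. Work modulo a prime between $5n$ and $10n$, evaluate at $4M+1$ points, and interpolate locally. This takes at most five applications of Theorem~\ref{th:main} with $k=M$.
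\end{proof}

\section{Approximate Algorithms with Almost One Multiplication per Output}\label{sec:border}
The network plays no role in this section or the next. Our goal here is the following proposition.

\begin{proposition}\label{prop:border}
For every $\gamma\in(0,1/2)$ there is a positive integer $c$ such that, for every $\eta>0$, there are arbitrarily large integers $d$ with the following property. Over every field with at least $d^c$ elements, some $\mm r$ with $r\le d^c$ degenerates, with degree at most $d^c$, to a direct sum
\[
\bigoplus_\beta\mm{e_\beta,\ceil{d^\gamma},l_\beta}
\qquad\text{with}\qquad e_\beta,l_\beta\le d
\quad\text{and}\quad\sum_\beta e_\beta l_\beta\ge(1-\eta)r .
\]
\end{proposition}

It will matter that $c$ does not depend on $\eta$.

\subsection{Two degenerations}
Let $(a_X,a_Y,a_Z)$ be positive integers, which we call \emph{lengths}. Define
\[
P_Z=\sum_{0\le i<a_X}\ \sum_{0\le j<a_Y}x_iy_jz_{i+j},
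\]
and define $P_X$ and $P_Y$ symmetrically. Thus $P_O$ is the multiplication of two polynomials, with the product on side $O$, and it does not depend on $a_O$. By evaluation and interpolation, the rank of $P_Z$ equals its mass when the field has at least $|P_Z|$ elements.

The first lemma shortens one polynomial without losing any variable. It does the work of the degenerations between polynomial products in \cite{OAa}.

\begin{lemma}\label{lem:short}
Let $\{S,U,O\}=\{X,Y,Z\}$, let $a_U\ge2$, and put $\mu=a_X+a_Y+a_Z-2$. Let $P'_O$ be $P_O$ with $a_U$ replaced by $a_U-1$. Then $P_O\otimes I_S(\mu)$ degenerates, with degree $1$, to a sum sharing $S$ of $\mu+1$ copies of $P'_O$ and one copy of $P_U$. The mass is unchanged.
\end{lemma}
\begin{proof}
Write $a=a_S$ and $b=a_U-1$, so that $\mu=a+b+a_O-1$. For $1\le e\le\mu$ consider the maps
\[
(\F[t]_{<e})^{\mu+1}\xrightarrow{\ \varphi_e\ }(\F[t]_{\le e})^{\mu}\xrightarrow{\ \psi_e\ }\F^{\mu-e}.
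\]
Here $\varphi_e(f_0,\dots,f_\mu)=(f_i-tf_{i-1})_{i\in[\mu]}$, and $\psi_e(g)$ lists the coefficients of $t^e,\dots,t^{\mu-1}$ in $G=\sum_it^{\mu-i}g_i$.

If $g=\varphi_e(f)$, then $G=f_\mu-t^\mu f_0$, so $\psi_e\varphi_e=0$. If moreover $g=0$, comparing degrees gives $f_0=0$, and then $f=0$. The map $\psi_e$ is clearly surjective. Since $\mu(e+1)=(\mu+1)e+(\mu-e)$, the image of $\varphi_e$ is the kernel of $\psi_e$.

The tensor $P_O\otimes I_S(\mu)$ describes the multiplication of $g\in(\F[t]_{\le b})^\mu$ by $p\in\F[t]_{<a}$. We have $p\,\varphi_b(f)=\varphi_{a+b-1}(pf)$. On the images of $\varphi_b$ and $\varphi_{a+b-1}$, this multiplication is therefore $\mu+1$ copies of $P'_O$.

On the quotients it maps $(G_b,\dots,G_{\mu-1})$ to the coefficients of $t^{\mu-1-j}$ in $pG$, for $0\le j<a_O$. These coefficients are $\sum_ip_iG_{\mu-1-(i+j)}$. The variable on side $U$ is now the one indexed by $i+j$, so this map is $P_U$.

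Choose complements of the two images. The tensor then consists of these two diagonal blocks and one further block, which maps the complement on side $U$ into the image of $\varphi_{a+b-1}$. Multiply the complement variables by $\lambda$ on side $U$ and by $\lambda^{-1}$ on side $O$. The further block is multiplied by $\lambda$, and the diagonal blocks do not change. No variable has been removed.
\end{proof}

The second lemma separates summands that share a side. It is the untwisting construction of \cite{OAa}, as presented in \cite[Lemma~2.3]{Li}. We state it with all multiplicities, since we must account for the mass.

\begin{lemma}\label{lem:untwist}
Let $T=T_0+\dots+T_{q-1}$ share the side $S$, and let $q\le r\le|\F|$. Then $\mm r\otimes T$ degenerates, with degree $r^{O(1)}$, to $\bigoplus_iT_i\otimes I_S(p_i)$, where $p_i=i+1$ if $S=Z$ and $p_i=r-i$ otherwise.
\end{lemma}
\begin{proof}
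Take distinct $\theta_1,\dots,\theta_r\in\F$. Evaluation and interpolation at the points $\lambda\theta_j$ multiply two polynomials modulo $\prod_j(t-\lambda\theta_j)$. Hence $\mm r$ degenerates to $\sum_{u+v=w<r}x_uy_vz_w$.

Take the tensor product with $T$, and let $s\in\{u,v,w\}$ be the index on side $S$. We multiply each term coming from $T_i$ by $\lambda^{(s-i)^2}$. This can be done by rescaling variables. The part $s^2$ of the exponent is charged to side $S$. The part $i^2-2is$ is charged to the other two sides, since their variables determine $i$ and $s$ is a linear function of their indices.

Exactly the terms with $s=i$ remain, and there are $p_i$ such triples $(u,v,w)$. Different values of $i$ now use disjoint variables on all three sides.
\end{proof}

\subsection{Proof of Proposition \ref{prop:border}}
We use constants $a_0\ge2$ and $B$, to be chosen below, and $B_0=\ceil{10\log_2(5a_0)}$. The integer $\nu$ tends to infinity. We start from the tensor product of
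\begin{itemize}
\item the tensor $\mm{(5a_0)^\nu,1,(5a_0)^\nu}$;
\item $B_0$ \emph{auxiliary batches}, each of $\nu$ factors $P_Z$ with lengths $(2,2,1)$;
\item $B$ \emph{main batches}, each of $\nu$ factors $P_Z$ with lengths $(a_0,a_0,2a_0)$.
\end{itemize}
Its rank equals its mass. We maintain a degeneration from some $\mm r$ to a direct sum of \emph{pieces}. A piece is a tensor product of some $\mm{e,h,l}$ and of polynomial multiplications. A factor $P_O$ is said to be in \emph{state} $O$.

\paragraph{Moves.}
A move is specified by a batch and by sides $S,U,O$ as in Lemma~\ref{lem:short}. Consider a piece in which $j\le\nu$ factors of that batch are in state $O$. Let $I_S(g)$ be the corresponding factor of $\mm{e,h,l}$, and suppose that
\begin{equation}\label{eq:room}
g\ge\nu\mu^\nu .
\end{equation}
Restrict $I_S(g)$ to $I_S(\floor{g/\mu^j})\otimes I_S(\mu)^{\otimes j}$. This loses at most a fraction $1/\nu$ of the mass. Next apply Lemma~\ref{lem:short} to each of the $j$ factors. The result is a sum of $q=(\mu+2)^j$ tensors sharing $S$. Finally apply Lemma~\ref{lem:untwist} as follows.
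\begin{itemize}
\item If $S\ne Z$, use $\nu q$ copies of the piece. Each summand keeps at least a fraction $1-1/\nu$ of the mass of its copies.
\item If $S=Z$, use $q$ copies and discard the summands with $p_i<q/\nu$. Again at most a fraction $1/\nu$ of the mass is lost.
\end{itemize}
Both numbers of copies divide $\nu(\mu+2)^\nu$. We multiply $r$ by this number, and can then treat all pieces at once. In each new piece, $g$ has been replaced by a number $g'$ with
\begin{equation}\label{eq:grow}
\frac1{2\nu}\Big(1+\frac2\mu\Big)^j\le\frac{g'}g\le\nu\Big(1+\frac2\mu\Big)^j .
\end{equation}
To \emph{lower} $a_U$ in a batch, we perform the moves for the two states $O\ne U$. Afterwards all factors of the batch have the same lengths again, with $a_U$ reduced by one.

\paragraph{Distribution of the mass.}
Consider the random process in which, at each move, each factor involved independently passes from state $O$ to state $U$ with probability
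\begin{equation}\label{eq:flip}
\frac{|P_U|}{(\mu+1)|P'_O|+|P_U|}.
\end{equation}
Apart from the losses above, a move divides the mass of a piece according to these probabilities. For $S\neq Z$ this holds because masses multiply under tensor products. For $S=Z$ it holds because all $q$ summands have the same mass and \eqref{eq:flip} equals $1/(\mu+2)$.

Consequently, the pieces with a given history of states have total mass at most $r$ times the probability of that history. The number of moves will not depend on $\nu$, so the moves lose $O(r/\nu)$ mass in all. We may also discard any set of histories of probability $o(1)$, and the remaining mass is still $(1-o(1))r$.

\paragraph{The auxiliary batches.}
These supply the width needed for \eqref{eq:room}. In each of them we make one move, with $(S,U,O)=(X,Y,Z)$ and $\mu=3$. Each factor becomes $\mm{1,2,1}$ with probability $1/9$, and $\mm{2,1,1}$ otherwise. We absorb these factors into $\mm{e,h,l}$.

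By the law of large numbers and the choice of $B_0$, we have $h\ge(5a_0)^\nu$ with probability $1-o(1)$. We discard the other histories. At this point $(5a_0)^\nu\le e,l\le\exp(c_0\nu)$, where $c_0$ depends only on $a_0$. We choose $B\ge c_0$.

Every move, here and below, has $\mu<4a_0$. By \eqref{eq:grow}, condition \eqref{eq:room} therefore holds at every move when $\nu$ is large.

\paragraph{The main batches.}
We treat these one after another. For $a=a_0,\dots,2$, \emph{phase} $a$ lowers $a_X$ once, $a_Y$ once and $a_Z$ twice. It takes the lengths from $(a,a,2a)$ to $(a-1,a-1,2a-2)$. After the last phase each factor is $\mm{1,1,1}$, $\mm{2,1,1}$ or $\mm{1,1,2}$, and we absorb it into $\mm{e,h,l}$.

We follow one factor through the random process. All constants in the $O(\cdot)$ terms of this calculation are absolute. During phase $a$ we have $\mu=4a+O(1)$, and the factor has mass $2a+O(1)$ in every state. A move involving the factor therefore changes its state with probability $1/(4a)+O(a^{-2})$. By \eqref{eq:grow}, the factor contributes
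\[
\ln(1+2/\mu)=1/(2a)+O(a^{-2})
\]
in such a move. The contribution goes to $\ln h$ if $S=Z$, and to $\ln e$ or $\ln l$ otherwise.

With probability $1-O(1/a)$ the state is constant during the phase. If that state is $Z$, the factor is involved in two moves, both with $S\ne Z$. If it is $X$ or $Y$, the factor is involved in one move with $S=Z$, and in two moves with $S\neq Z$, which lower $a_Z$.

Let $\pi_a$ be the probability that the state is not $Z$ when the lengths are $(a,a,2a)$. The expected contributions in phase $a$ are then
\[
\frac1a+O(a^{-2})\ \text{ to }\ln(el),\qquad \frac{\pi_a}{2a}+O(a^{-2})\ \text{ to }\ln h.
\]
In each phase there are two opportunities to leave state $Z$ and two to enter it. Hence
\[
\pi_{a-1}-\pi_a=\frac{1-2\pi_a}{2a}+O(a^{-2}).
\]
Summing over $a$ gives $\sum_a\pi_a/a=\frac12\ln a_0+O(1)$. Over all phases, including the final absorption, the expected contributions of one factor are thus
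\[
\ln a_0+O(1)\ \text{ to }\ln(el),\qquad \tfrac14\ln a_0+O(1)\ \text{ to }\ln h .
\]

\paragraph{Conclusion.}
Let $\bar e$ and $\bar l$ be the expected contributions of one factor to $\ln e$ and $\ln l$. The $B\nu$ factors evolve independently and with the same law. We apply the law of large numbers and discard histories of total probability $o(1)$. By \eqref{eq:grow} and $B\ge c_0$, for large $\nu$ every remaining piece $\mm{e,h,l}$ satisfies
\[
\ln e\le B\nu(\bar e+2),\qquad \ln l\le B\nu(\bar l+2),\qquad \ln h\ge B\nu\big(\tfrac14\ln a_0-O(1)\big).
\]
Take the tensor product of this degeneration with the one obtained by exchanging $X$ and $Y$. It is a degeneration from $\mm{r^2}$ to pieces $\mm{el',hh',le'}$ of total mass $(1-o(1))r^2$. For an absolute constant $c_1$, their outer dimensions are at most
\[
d=\ceil{\exp(B\nu(\ln a_0+c_1))},
\]
and their widths are at least $\exp(B\nu(\frac12\ln a_0-c_1))$.

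Choose $a_0$ so that $\frac12\ln a_0-c_1>\gamma(\ln a_0+c_1)$. For large $\nu$ we can then restrict every width to $\ceil{d^\gamma}$. The number of moves is constant. So the rank, the degree and the required field size are all at most $2^{O(\nu)}\le d^c$, where $c$ depends only on $\gamma$. None of these numerical bounds depends on the field.\qed

\section{From Approximate Algorithms to Quadratic Rank}\label{sec:exact}
We now work with spaces of bilinear forms. A space is \emph{spanned by products} if it is spanned by forms $\alpha(x)\alpha'(y)$ with $\alpha,\alpha'$ linear. Such a space has a basis of products, so all its forms can be computed with as many multiplications as its dimension. The property is preserved by tensor products and by linear substitutions in $x$ and in $y$. In particular, a substitution that reduces the dimension also reduces the number of multiplications.

We first obtain exact algorithms for selected entries of many independent products.

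\begin{proposition}\label{prop:partial}
For every $\gamma\in(0,1/2)$ there are positive integers $d\ge2$, $c'$, $C'$, $q_0$ and $\ell_0$ with the following property. Let $|\F|\ge q_0$, let $\ell\ge\ell_0$, and put $N=d^\ell$. Then, for some $H\ge N^\gamma$ and some $1\le W\le N^{c'}$, a bilinear algorithm of rank at most $C'W$ computes $W$ distinct entries from a family of independent products of format $\mm{N,H,N}$.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:partial}}
Choose $\gamma'\in(\gamma,1/2)$, and let $c$ be the constant of Proposition~\ref{prop:border} for $\gamma'$. Choose $\delta>0$ with
\begin{equation}\label{eq:delta}
(1-\delta)\gamma'-3\delta(2c+3)>\gamma .
\end{equation}
Apply that proposition with $\eta=\delta/8$ and a sufficiently large $d\ge32/\delta$. Put $h=\ceil{d^{\gamma'}}$, $D=d^c$, $p=d^{c+1}$ and $q_0=3p$. All these numbers are now fixed, and only $\ell$ will grow.

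\paragraph{Step 1: a space spanned by products.}
The degeneration gives $r$ products $\alpha_\rho(x)\alpha'_\rho(y)$, in which the coefficients of each linear form have exponents of $\lambda$ in $[-D,D]$. For every output $(\beta,i,k)$, some combination of these products over $\F[\lambda,\lambda^{-1}]$ equals
\begin{equation}\label{eq:approx}
\sum_{j\in[h]}x_{\beta ij}y_{\beta jk}+O(\lambda).
\end{equation}
Replace each variable $x$ by $\sum_{u=0}^{p-1}\lambda^ux^{(u)}$ and each variable $y$ by $\sum_{v=0}^{p-1}\lambda^vy^{(v)}$, where the $x^{(u)}$ and $y^{(v)}$ are new variables. Let $\E$ be the $\F$-span of the coefficients of all powers of $\lambda$ in the $r$ products.

These powers lie in an interval of $2p-1+4D$ integers. So $\E$ is also spanned by the values of the products at that many nonzero points of $\F$. Thus $\E$ is spanned by products, and its dimension $R$ satisfies
\[
R\le r(2p-1+4D)\le3d^{2c+1}.
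\]
Give weights to the variables by
\[
\wt(x^{(u)})=\sum_{i=1}^u(2p-2i),\qquad \wt(y^{(v)})=\sum_{i=1}^v(2p+1-2i).
\]
All weights are less than $p^2$, and the weight of a monomial is the sum of the weights of its two variables. The weight of $x^{(u)}y^{(v)}$ is a sum of $u+v$ distinct elements of $[2p-1]$. For $0\le t\le2p-2$, its maximum subject to $u+v\le t$ is therefore attained only at $(u,v)=(\floor{t/2},\ceil{t/2})$.

The \emph{leading form} of a nonzero bilinear form is the sum of its terms of largest weight. After the substitution, the coefficient of $\lambda^t$ in \eqref{eq:approx} belongs to $\E$. The $O(\lambda)$ part contributes to it only monomials with $u+v<t$. Its leading form is hence
\[
g_{\beta tik}=\sum_{j\in[h]}x^{(\floor{t/2})}_{\beta ij}\,y^{(\ceil{t/2})}_{\beta jk}\qquad(0\le t\le2p-2).
\]
No two of these forms have a monomial in common. Their number is at least
\[
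(1-\eta)r(2p-1)\ge(1-\eta-4/d)R\ge(1-\delta/4)R .
\]

\paragraph{Step 2: a basis.}
The leading forms of a given weight of the elements of $\E$, together with zero, make up a vector space. The dimensions of these spaces add up to $R$.

Pick one monomial from each $g_{\beta tik}$. In each weight, add further monomials until the corresponding coefficients are a coordinate system on the space of leading forms. Let $\Pi$ be the resulting set of $R$ monomials.

For $\sigma\in\Pi$, let $G_\sigma$ be the leading form of weight $\wt(\sigma)$ that has coefficient $1$ at $\sigma$ and $0$ at the other elements of $\Pi$. Choose $F_\sigma\in\E$ with leading form $G_\sigma$. The forms $F_\sigma$ are a basis of $\E$.

Call $\sigma$ \emph{regular} if it is the only element of $\Pi$ that occurs in some $g_{\beta tik}$. In that case $G_\sigma=g_{\beta tik}$, and we also refer to $\sigma$ as $(\beta,t,i,k)$. At most $\delta R/4$ monomials were added, and each of them occurs in at most one $g_{\beta tik}$. So at most $\delta R/2$ elements of $\Pi$ are irregular.

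Define
\[
\sco(\sigma)=\begin{cases}2\wt(\sigma)&\text{if $\sigma$ is regular},\\ 2\wt(\sigma)+1&\text{otherwise}.\end{cases}
\]
Scores are integers in $[0,4p^2)$. For any monomial $\xi$, put $\chi(\xi)=0$ if $\xi$ occurs in $G_\sigma$ for some regular $\sigma$, and $\chi(\xi)=1$ otherwise. In particular, $\chi(\sigma)=1$ for irregular $\sigma$. We claim that
\begin{equation}\label{eq:score}
\xi\text{ occurs in }F_\sigma\quad\Longrightarrow\quad\sco(\sigma)\ge2\wt(\xi)+\chi(\xi),
\end{equation}
and that equality requires $\xi$ to occur in $G_\sigma$. Indeed, if $\xi$ does not occur in $G_\sigma$, then $\wt(\sigma)\ge\wt(\xi)+1$ and the inequality is strict. If it does occur there, the weights agree, and $\chi(\xi)=1$ forces $\sigma$ to be irregular.

\paragraph{Step 3: choosing a score.}
The space $\E^{\otimes\ell}$ is spanned by products, and its variables are words of $\ell$ variables. It has the basis $F_w=F_{w_1}\otimes\dots\otimes F_{w_\ell}$, for $w\in\Pi^\ell$. We extend weights and scores to words by addition. The \emph{$y$-weight} of $w$ is the total weight of the $y$-variables in its letters.

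Call $w$ \emph{typical} if it has at most $\delta\ell$ irregular letters and its $y$-weight is within $\delta\ell/4$ of the average over $\Pi^\ell$. Put $\tau=\delta^2/(16p^4)$. By Hoeffding's inequality, at most $3\exp(-2\tau\ell)R^\ell$ words are not typical.

Let $Q(s)$ be the number of words of score at least $s$. Then $Q(0)=R^\ell$ and $Q(4p^2\ell)=0$. Put $\theta=\exp(-\tau/(4p^2))$, and let $s_0\ge0$ be the least integer with $Q(s_0+1)\le\theta Q(s_0)$. Then $s_0<4p^2\ell$, and by minimality
\[
Q(s_0)\ge\theta^{s_0}R^\ell\ge\exp(-\tau\ell)R^\ell .
\]
At least $(1-\theta)Q(s_0)$ words have score exactly $s_0$, and at most $3\exp(-\tau\ell)Q(s_0)$ words are not typical. Let $\mathcal W$ be the set of typical words of score $s_0$, and put $W=|\mathcal W|$. For all $\ell$ beyond a constant $\ell_0$ we obtain
\begin{equation}\label{eq:many}
W\ge\tfrac12(1-\theta)\,Q(s_0)>0.
\end{equation}
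We will find a substitution that sends $F_w$ to zero when $\sco(w)<s_0$, and to an entry of a matrix product when $w\in\mathcal W$.

\paragraph{Step 4: separating the products.}
This step plays the role that hashing plays in \cite{CW}. The \emph{class} of $w\in\mathcal W$ is obtained by replacing each regular letter $(\beta,t,i,k)$ by $(\beta,t)$ and keeping the irregular letters. A class determines the weight, the $y$-weight and the irregular positions of its words.

A \emph{slot} is a class together with a choice of $j\in[h]$ at each regular position. Every class has at least $h^{(1-\delta)\ell}$ slots. Each class will become one matrix product, and some of its slots will become the inner indices of that product.

The $x$-variables of a slot are the words of variables built as follows. At a regular position with data $(\beta,t,j)$, take $x^{(\floor{t/2})}_{\beta ij}$ for any $i\in[e_\beta]$. At an irregular position with letter $\sigma$, take the $x$-variable of the monomial $\sigma$. Such a word has a \emph{row index} in $[d]^\ell$, which lists the chosen values $i$ and has $1$ at the irregular positions. The $y$-variables of the slot and their \emph{column indices} are defined in the same way from $y^{(\ceil{t/2})}_{\beta jk}$.

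Say that $x^{(u)}_{\beta ij}$ \emph{matches} $y^{(v)}_{\beta'j'k}$ if $\beta=\beta'$, $j=j'$ and $v-u\in\{0,1\}$. If two variables do not match, their product has $\chi=1$. Two distinct slots \emph{conflict} if the $x$-variables of one match the $y$-variables of the other at all but at most $2\delta\ell$ positions. This condition does not depend on the row and column indices. The $x$- and $y$-variables of a single slot match at all its regular positions. Hence two slots with a common variable conflict.

Fix a slot. A slot in conflict with it can be described by the following data:
\begin{itemize}
\item which of the two slots supplies the $x$-variables;
\item the set of at most $3\delta\ell$ positions that are unmatched or are irregular in the other slot;
\item the content of the other slot at these positions, with at most $R+Rh\le d^{2c+3}$ choices each;
\item its content at the remaining positions, where $\beta$ and $j$ are forced and $t$ has at most four values.
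\end{itemize}
The conflict graph therefore has maximum degree at most $\Delta=\floor{2\cdot8^\ell d^{3\delta(2c+3)\ell}}$. Put
\[
H=\floor{h^{(1-\delta)\ell}/(2\Delta)} .
\]
By \eqref{eq:delta}, we have $H\ge d^{\gamma\ell}$ for all $\ell\geq1$, provided that $d$ was chosen large enough. Split the slots of each class into $H$ parts of size at least $2\Delta$. Lemma~\ref{lem:hax} selects $H$ slots in every class so that no two selected slots conflict.

\paragraph{Step 5: the substitution.}
For each class $\kappa$ take matrices $A_\kappa$ and $B_\kappa$ of new variables, of sizes $N\times H$ and $H\times N$. Identify $[d]^\ell$ with $[N]$. In the $\iota$-th selected slot of $\kappa$, replace the $x$-variable with row index $\mathbf i$ by $A_\kappa[\mathbf i,\iota]$, and the $y$-variable with column index $\mathbf k$ by $B_\kappa[\iota,\mathbf k]$. Set all other variables to zero. This is well defined because the selected slots have disjoint variables.

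Let $\sco(w)\le s_0$, and let $\xi=(\xi_1,\dots,\xi_\ell)$ be a monomial of $F_w$ that survives the substitution. By \eqref{eq:score},
\begin{equation}\label{eq:key}
s_0\ge\sco(w)\ge2\wt(\xi)+\sum_{a=1}^\ell\chi(\xi_a).
\end{equation}
Let $\kappa$ be the class of the slot that contains the $x$-variable of $\xi$, and let $f\le\delta\ell$ be its number of irregular positions. Then $s_0=2\wt(\kappa)+f$.

Suppose that the $y$-variable of $\xi$ lies in a different selected slot. By typicality, $\wt(\xi)\ge\wt(\kappa)-\delta\ell/2$. The two slots do not conflict, so $\sum_a\chi(\xi_a)>2\delta\ell$. The right side of \eqref{eq:key} then exceeds $2\wt(\kappa)+\delta\ell\ge s_0$, a contradiction.

Both variables therefore lie in the same slot, and $\wt(\xi)=\wt(\kappa)$. At each irregular position of $\kappa$, the monomial $\xi_a$ is the letter of $\kappa$ and has $\chi(\xi_a)=1$. So the right side of \eqref{eq:key} is at least $s_0$. It follows that $\sco(w)=s_0$, that \eqref{eq:score} is an equality at every position, and that $\chi(\xi_a)=0$ at the regular positions of $\kappa$.

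In particular, $\xi_a$ occurs in $G_{w_a}$ for every $a$. At an irregular position of $\kappa$ we have $\xi_a\in\Pi$, so $w_a=\xi_a$. At a regular position the score of $w_a$ is even, so $w_a$ is the regular letter $(\beta,t,i,k)$ whose form contains $\xi_a$.

We have shown that $F_w$ becomes zero if $\sco(w)<s_0$. Now let $w\in\mathcal W$, with class $\kappa$, and let $\mathbf i$ and $\mathbf k$ be the row and column indices read from its regular letters. The only monomials of $F_w$ that can survive have these indices and lie in one selected slot of $\kappa$. Each of these $H$ monomials occurs in $F_w$ with coefficient $1$. Hence $F_w$ becomes $(A_\kappa B_\kappa)[\mathbf i,\mathbf k]$. Distinct words of $\mathcal W$ give distinct triples $(\kappa,\mathbf i,\mathbf k)$.

The image of $\E^{\otimes\ell}$ is spanned by products, has dimension at most $Q(s_0)$, and contains these $W$ entries. By \eqref{eq:many} we may take $C'=\ceil{2/(1-\theta)}$. Finally, $W\le R^\ell\le N^{2c+2}$. None of the constants depends on the field.\qed

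\subsection{Proof of Theorem \ref{th:rank}}
Choose $\gamma'\in(\gamma,1/2)$ and apply Proposition~\ref{prop:partial} with $\gamma'$. We may assume $|\F|\ge q_0$. Otherwise we pass to an extension of degree $\ceil{\log_2q_0}$, in which one multiplication costs a bounded number of multiplications in $\F$. Let $N=d^\ell\ge8$ with $\ell\ge\ell_0$.

\paragraph{Completing the products.}
Take $N^2$ independent copies of the algorithm. They compute $WN^2$ entries with at most $C'WN^2$ multiplications, and each matrix product contributes at most $N^2$ entries. Group the products greedily so that each group has between $N^2$ and $2N^2$ computed entries, and fewer than $N^2$ entries are left over. The number $K$ of groups satisfies $W/3\le K\le W$.

Give all products of a group the same input $(A,B)$. For each product, shift the rows of $A$ and the columns of $B$ cyclically by independent random amounts. A given entry of $AB$ is then missed by the whole group with probability at most $\exp(-1)$. Fix shifts for which at least $N^2/2$ entries are computed. At least $N/4$ rows $i$ then have a set $J_i$ of at least $N/4$ computed entries.

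We fill the gaps by encoding the columns, as in \cite{Sch,Cop}, using a $0/1$ matrix as in \cite{Lee}. Let $N'=\floor{N/8}$, and let $V$ be a uniformly random $N'\times N$ matrix with entries in $\{0,1\}$. A subspace of dimension $b$ contains at most $2^b$ vectors with entries in $\{0,1\}$. So the submatrix of $V$ on the columns $J_i$ has rank less than $N'$ with probability at most $2^{N'-|J_i|}\le1/2$.

Fix $V$ so that this submatrix has rank $N'$ for at least $N'$ rows $i$. Place an arbitrary $N'\times H$ matrix $A'$ in those rows of $A$, and put $B=B'V$ for an arbitrary $H\times N'$ matrix $B'$. The computed entries determine $A'B'$ linearly. Doing this in every group gives, for an integer constant $C''$,
\[
\rk\big(\mm K\otimes\mm{N',H,N'}\big)\le K\cdot C''N'^2 .
\]

\paragraph{Removing the multiplicity.}
We use Sch\"onhage's recursion \cite{Sch}. The last inequality says that $\mm K\otimes\mm{C''N'^2}$ restricts to $\mm K\otimes\mm{N',H,N'}$. Applying this $j$ times gives
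\[
\rk\big(\mm K\otimes\mm{N'^j,H^j,N'^j}\big)\le K(C''N'^2)^j .
\]
The tensor $\mm K$ restricts to $\mm{\floor{\sqrt K},1,\floor{\sqrt K}}$. With $s=\floor{\sqrt K}N'^j\le N^{j+c'}$, we obtain
\[
\rk\mm{s,H^j,s}\le4(C'')^js^2 .
\]
Fix a constant $j$ with $\gamma'j>\gamma(j+c')$. Given a large target size $N_0$, take the largest $\ell$ with $N^{j+c'}\le N_0$. Then $N_0<(dN)^{j+c'}$, so $H^j\ge N^{\gamma'j}\ge N_0^\gamma$. Since $s\le N_0$, the output is covered by at most $4N_0^2/s^2$ blocks of size $s\times s$. Therefore
\[
\rk\mm{N_0,\ceil{N_0^\gamma},N_0}\le16(C'')^jN_0^2 .
\]
The finitely many smaller values of $N_0$ are handled by increasing the constant.\qed

\section{Applications to Graph-Theoretic Problems}
Let $G$ be an unweighted graph without loops on the $n$ nodes, where each node knows its incident edges. Let $S$ be a set of vertices known to all nodes.

\begin{corollary}
Fix $\epsilon>0$ and suppose that $|S|\le n^{3/4-\epsilon}$.
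\begin{enumerate}
\item If $G$ is undirected, then in $O(1)$ deterministic rounds the nodes can count the common neighbors in $S$ of every pair of vertices, and the triangles at every vertex of $S$.
\item If $G$ is directed, then in $O(h)$ deterministic rounds they can find all distances of value at most $h$ from the vertices of $S$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $A$ be the adjacency matrix, and work modulo a prime in $(n,2n]$. Products of $0/1$ matrices of inner dimension at most $n$ are then obtained exactly.

The numbers of common neighbors are the entries of $A[\ast,S]\,A[S,\ast]$. For the triangles, compute $A[S,\ast]\,A$ and send row $v$ to node $v$. That node outputs $\frac12\sum_uA^2[v,u]A[v,u]$.

For the distances, start from the rows of the identity matrix indexed by $S$. Multiply $h$ times by $A+I$, replacing the nonzero entries by $1$ after each product. An entry first becomes nonzero at the step equal to the corresponding distance.

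Each of these products takes $O(1)$ rounds by Theorem~\ref{th:main}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABZ} A.~Amanov, M.~van den Berg and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{BD} R.~W.~Brockett and D.~Dobkin. On the number of multiplications required for matrix multiplication. \emph{SIAM J. Comput.} 5(4):624--628, 1976.
\bibitem{BCS} P.~B\"urgisser, M.~Clausen and M.~A.~Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{CKK} K.~Censor-Hillel, P.~Kaski, J.~H.~Korhonen, C.~Lenzen, A.~Paz and J.~Suomela. Algebraic methods in the congested clique. \emph{PODC}, 2015.
\bibitem{Cop} D.~Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM J. Comput.} 11(3):467--471, 1982.
\bibitem{CW} D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.} 9(3):251--280, 1990.
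\bibitem{DLP} D.~Dolev, C.~Lenzen and S.~Peled. ``Tri, tri again'': finding triangles and small subgraphs in a distributed setting. \emph{DISC}, 2012.
\bibitem{GSV} C.~Gupta, J.~Suomela and H.~Vahidi. Rectangular matrix multiplication in the low-bandwidth model. arXiv:2606.04652, 2026.
\bibitem{Hax} P.~E.~Haxell. A note on vertex list colouring. \emph{Combin. Probab. Comput.} 10(4):345--347, 2001.
\bibitem{LG} F.~Le Gall. Further algebraic algorithms in the congested clique model and applications to graph-theoretic problems. arXiv:1608.02674, 2016.
\bibitem{Lee} K.~Lee. Optimal bilinear complexity for thin rectangular matrix multiplication. arXiv:2612.07975, 2026.
\bibitem{Li} B.~Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.
\bibitem{OAa} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026.
\bibitem{OAb} OpenAI. The matrix multiplication exponent is nine fourths. Preprint, November 2026.
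\bibitem{Sch} A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10(3):434--455, 1981.
\bibitem{Uzn} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
\bibitem{VW} V.~Vassilevska Williams. The exponents for rectangular matrix multiplication are also tight. Manuscript, 2026.
\end{thebibliography}
\end{document}
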